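# The Price of Estimating a Functional by Testing Its Level Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a functional with values in $[0,1]$ on a class $\mathbf F$ of distributions. Donoho and Liu bounded the error in estimating $T$ by the difficulty of testing $T\le t$ against $T\ge t+\Delta$, and proved that the bound is attainable when it follows a power law. We determine what is lost without that assumption.

Fix the error probabilities, and compare the number of observations needed to estimate $T$ within $\Delta$ with the number needed for the hardest of these tests. In the worst case the ratio has exact order $\log\log(1/\Delta)$, even when $\mathbf F$ is required to be convex. When $\mathbf F$ is the class of *all* distributions on the sample space, the worst case has exact order $\sqrt{\log\log(1/\Delta)}$. The examples are continuous functionals on finite sample spaces that depend on $\Delta$. Combining them gives one continuous functional, defined on all densities on $[0,1]$, for which the testing bound fails by an arbitrarily wide margin along a sequence of sample sizes.

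**Key words and phrases:** minimax tests, functional estimation, binary search, finite de Finetti theorems, hypergraph covers.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from an unknown $F\in\mathbf F$, and that we want the value of a functional $T:\mathbf F\to[0,1]$. An accurate estimate answers every question of the form "is $T(F)\le t$, or is $T(F)\ge t+\Delta$?" Donoho and Liu (1988), cited below as [DL], measured the difficulty of the hardest such question by

$$\alpha_A(n,\Delta)=\sup_t\ \inf_{0\le\phi\le1}\Big\{\sup_{T(F)\le t}E_F\phi+\sup_{T(F)\ge t+\Delta}E_F(1-\phi)\Big\},$$

where an empty supremum is zero. The inverse function $\Delta_A(n,\alpha)=\sup\{\Delta:\alpha_A(n,\Delta)\ge\alpha\}$ gives a lower bound on estimation error. They showed that binary search attains this bound up to constants for any bounded functional, provided that $\Delta_A(n,\alpha)$ behaves like a power of $|\log\alpha|/n$. This proviso is their hypothesis (2.9). We ask how much of the conclusion survives without it.

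We need a few definitions. Let $N_{\rm test}(\Delta)$ be the least $n$ with $\alpha_A(n,\Delta)<1/10$. Let $N_{\rm est}(\Delta)$ be the least $n$ for which some estimator satisfies $\sup_{\mathbf F}P_F\{|T_n-T(F)|>\Delta\}\le1/10$. Procedures may be randomized, and sample spaces are standard Borel. Call $\mathbf F$ *unrestricted* if $F\in\mathbf F$ and $G\ll F$ imply $G\in\mathbf F$. Examples are the class of all distributions on a space and the class of all densities with respect to a fixed measure.

Theorems 2.4, 3.4 and 4.1, together with Lemma 3.2, give the following.

**Corollary.** *There are absolute constants $c,C,\Delta_0>0$ such that the following hold for $0<\Delta\le\Delta_0$.*

*(a) For every unrestricted class $\mathbf F$ and every $T:\mathbf F\to[0,1]$,*
$$N_{\rm est}(\Delta)\le C\sqrt{\log\log(1/\Delta)}\;N_{\rm test}(\Delta).$$
*There is a finite set, depending on $\Delta$, and a continuous $[0,1]$-valued $T$ on all its distributions, with $N_{\rm test}(\Delta)<\infty$ and*
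$$N_{\rm est}(\sqrt\Delta)\ge c\sqrt{\log\log(1/\Delta)}\;N_{\rm test}(\Delta).$$

*(b) For every class $\mathbf F$ and every $T:\mathbf F\to[0,1]$,*
$$N_{\rm est}(\Delta)\le C\log\log(1/\Delta)\;N_{\rm test}(\Delta).$$
*There is a compact convex class on a finite set, depending on $\Delta$, and a continuous $[0,1]$-valued $T$ on it, with $N_{\rm test}(\Delta)<\infty$ and*
$$N_{\rm est}(\sqrt\Delta)\ge c\log\log(1/\Delta)\;N_{\rm test}(\Delta).$$

Since $N_{\rm est}(\Delta)\ge N_{\rm est}(\sqrt\Delta)$, both orders are exact. Hypothesis (2.9) of [DL] therefore cannot be deleted, nor replaced by convexity of $\mathbf F$ and continuity of $T$. The orders are sharp as functions of $\Delta$. The sample spaces and sample sizes in (a) are very large, and we make no claim about their optimal size.

Section 2 proves the upper bounds. The square root comes from a general property of unrestricted classes. Multiplying the sample size by $r$ reduces a testing error to $e^{-cr^2}$, rather than $e^{-cr}$, if the hypotheses are moved a factor of order $\sqrt r$ further apart.

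Section 3 describes the mechanism behind the lower bounds. Suppose each digit of a number is occasionally erased. Comparing the number with a given threshold is still easy, because only the first digit at which they differ matters. Estimating the number requires all its leading digits.

Section 4 realizes this mechanism on the class of all distributions, and is the main construction. Section 5 assembles a single functional for which $\Delta_A$ is not attainable. The remaining proofs are in Section 6.

For linear functionals on convex classes, Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019) have removed the power law assumption, under compactness and regularity conditions. Their duality arguments use linearity. For general functionals, the best reduction we know of is binary search with repeated tests. It appears in [DL], in Juditsky and Nemirovski (2018), and in the passage from tolerant testing to distance estimation of Parnas, Ron and Rubinfeld (2006). The upper bound in (b) is this standard argument. We have not found the other three bounds in the literature. The unattainability examples of Ritov and Bickel (1990) and Compton and Valiant (2025) defeat two-point bounds, and the first is presented in [DL] as a case where $\Delta_A$ detects the difficulty.

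Several of our tools are borrowed. Lemma 2.3 adapts the conditioning argument of information-theoretic de Finetti theorems; see Brandão and Harrow (2017) and Berta, Gavalakis and Kontoyiannis (2023). Blanc and Valiant (2024) use subsampling in a related way to compare models of contamination. A quadratic error exponent was known for particular problems, such as identity testing (Diakonikolas, Gouleakis, Peebles and Price, 2018). Hiding a bit in a random polynomial is the idea of Shamir (1979). The sample space of Section 4 uses the pigeonhole construction that Hodkinson and Otto (2003) introduced in finite model theory.

## 2. Estimation from Tests

### 2.1. Amplifying a Test

**Theorem 2.1.** *Suppose that $\alpha_A(n,\Delta)<1/10$, and let $r\ge1$ be an integer. Then*
$$\alpha_A(2rn,\Delta)\le2e^{-r/2}.\tag{2.1}$$
*If $\mathbf F$ is unrestricted, then also*
$$\alpha_A(2rn,7\sqrt r\,\Delta)\le2e^{-r^2/8}.\tag{2.2}$$

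We use two lemmas, proved in Section 6. Write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}$ for total variation distance.

**Lemma 2.2.** *If $\mathbf F$ is unrestricted and $\alpha_A(n,\Delta)<1/10$, then for $F\in\mathbf F$ and $G\ll F$,*
$$|T(G)-T(F)|\le\Delta\big(1+\sqrt{n\,\mathrm{KL}(G\|F)}\big).$$

**Lemma 2.3.** *Let $\mathcal E$ be a permutation-invariant event with $F^{2rn}(\mathcal E)=e^{-\ell}>0$. Let $P_n$ be the law of the first $n$ coordinates given $\mathcal E$. There is a random distribution $Q\ll F$ with*
$$E\,\mathrm{KL}(Q\|F)\le\frac{\ell}{rn},\qquad \mathrm{TV}(P_n,E\,Q^n)\le\frac{\sqrt{\ell/2}}{r}.$$

**Proof of Theorem 2.1.** Fix $t$. Let $\phi$ test $T\le t$ against $T\ge t+\Delta$ from $n$ observations, with both errors below $1/10$. Average $\phi$ over $2r$ disjoint blocks and compare the average with $1/2$. Hoeffding's inequality gives (2.1).

For (2.2), let $U$ be the average of $\phi$ over all ordered $n$-tuples of distinct indices from a sample of size $2rn$. Reject on $\mathcal E=\{U\ge1/2\}$. Let $T(F)\le t-3\sqrt r\Delta$, and suppose that $P_F(\mathcal E)\ge e^{-r^2/8}$. Take $Q$ from Lemma 2.3. Since $\int\phi\,dP_n=E_F(U\mid\mathcal E)\ge1/2$, we have
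$$E\int\phi\,dQ^n\ge\tfrac12-\tfrac14=\tfrac14.$$
On the other hand, Markov's inequality gives $n\,\mathrm{KL}(Q\|F)\le4r$ with probability at least $31/32$. On that event Lemma 2.2 gives $T(Q)\le t$. Hence
$$E\int\phi\,dQ^n\le\tfrac1{10}+\tfrac1{32}<\tfrac14,$$
a contradiction. The same argument applies to $1-\phi$ and $\mathcal E^c$ when $T(F)\ge t+\Delta+3\sqrt r\Delta$. As $t$ was arbitrary, (2.2) follows. $\square$

### 2.2. Binary Search

**Theorem 2.4.** *Let $T$ take values in $[0,1]$, and let $\Delta\le1/16$. Then $N_{\rm est}(\Delta)\le C\log\log(1/\Delta)\,N_{\rm test}(\Delta)$. If $\mathbf F$ is unrestricted, $\log\log(1/\Delta)$ may be replaced by its square root.*

**Proof.** We use the search of [DL], with the intervals kept on a dyadic grid. Let $n=N_{\rm test}(\Delta)<\infty$. All tests use the same $2rn$ observations.

Let $k_0$ be the least integer with $4\cdot2^{k_0}\Delta\ge1$. For $k=k_0,\dots,0$ put $h=2^k\Delta$. At stage $k$ we hold an interval $[a,a+4h]$ with $a\in h\mathbb Z$, starting from $a=0$. Test $T\le ih$ against $T\ge(i+1)h$, first for $ih=a+h$ and then for $ih=a+2h$.

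- If the first test accepts, keep $[a,a+2h]$.
- If the first rejects and the second accepts, keep $[a+h,a+3h]$.
- If both reject, keep $[a+2h,a+4h]$.

The last interval has length $2\Delta$, and we report its midpoint.

The value $T(F)$ can leave the interval only if a test errs. While it remains inside, each test consulted has $T(F)-ih\in[-2h,3h]$. At each stage this confines $i$ to a nonrandom set of at most six values. There are at most $\log_2(1/\Delta)$ stages. By (2.1), the failure probability is at most $12\log_2(1/\Delta)e^{-r/2}$.

In an unrestricted class, use (2.2) at every stage with $2^k\ge7\sqrt r$. The failure probability is then at most
$$12\big(1+\log_2(7\sqrt r)\big)e^{-r/2}+12\log_2(1/\Delta)\,e^{-r^2/8}.$$
In either case, an $r$ of the stated order makes the bound less than $1/10$. $\square$

The second statement applies in particular to the total variation distance from an arbitrary distribution to a given set of distributions. Distance estimation thus costs at most $C\sqrt{\log\log(1/\Delta)}$ times as many observations as the hardest tolerant test with gap $\Delta$.

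## 3. Attainability and Convexity

### 3.1. Erasable Digits

Write $\pi(P,Q)=1-\mathrm{TV}(P,Q)$ for the testing affinity.

**Definition 3.1.** Let $\mathbf G$ be a closed class of distributions on a finite set $\mathcal Y$. An *$(n,\varepsilon,R,\eta)$-digit* on $\mathbf G$ consists of a continuous map $g:\mathbf G\to[0,1]$, a locally constant map $b:\{g>0\}\to\{0,1\}$, and statistics $\hat g\in[0,1]$ and $\hat b\in\{0,1,?\}$ based on $n$ observations, with the following properties.

- **(D1)** For every $G\in\mathbf G$, $P_G\{|\hat g-g(G)|>\varepsilon\}\le\varepsilon$.
- **(D2)** If $g(G)>0$, then $P_G\{\hat b=1-b(G)\}\le\varepsilon$ and $P_G\{\hat b=\,?\}\le1/50$.
- **(D3)** There are priors $\mu_0,\mu_1$, with $\mu_i$ carried by $\{g=1,\ b=i\}$, such that
$$\pi\Big(\int G^{Rn}d\mu_0,\int G^{Rn}d\mu_1\Big)\ge\eta.$$

Given a digit and an integer $L$, let $\mathbf F$ consist of the distributions on $\mathcal Y^L$ whose marginals $F_1,\dots,F_L$ lie in $\mathbf G$. This class is convex if $\mathbf G$ is convex, and it contains all distributions if $\mathbf G$ does. For $\beta\in\{0,1\}^L$ put $S(\beta)=2\sum_j\beta_j3^{-j}$. Define
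$$T(F)=\min_jg(F_j)\cdot S\big(b(F_1),\dots,b(F_L)\big),\tag{3.1}$$
with $T(F)=0$ when the minimum vanishes. This functional is continuous and takes values in $[0,1]$.

**Lemma 3.2.** *(a) If $\varepsilon\le\min\{\Delta/3,\,1/(100L)\}$, then for every $t$ there is a test of $T\le t$ against $T\ge t+\Delta$, based on $2n$ observations, with both errors at most $1/25$.*

*(b) If $L\eta\ge2$, then every estimator based on $Rn$ observations satisfies $\sup_{\mathbf F}P_F\{|\hat T-T(F)|\ge3^{-L}\}\ge1/2$.*

**Proof.** (a) Compute $\bar g=\min_j\hat g_j$ from the first $n$ observations, and $\hat b_1,\dots,\hat b_L$ from the rest. If no $\beta$ satisfies $\bar gS(\beta)>t+\Delta/2$, accept. Otherwise let $\tau$ be the lexicographically first such string. Since $S$ is increasing in the lexicographic order, the inequality holds exactly for $\beta\ge\tau$. Look for the first $j$ with $\hat b_j=1-\tau_j$. Accept if there is one and $\hat b_j=0$; otherwise reject.

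Outside an event of probability $L\varepsilon$ we have $|\bar g-\min_jg(F_j)|\le\varepsilon<\Delta/2$. Assume this from now on.

Suppose first that $\min_jg(F_j)=0$, so that $T(F)=0$. Under the null hypothesis no string qualifies, and we accept. Under the alternative $\tau$ is the zero string, and we reject.

Suppose next that $\min_jg(F_j)>0$, and let $\beta$ be the true string. The null hypothesis implies that $\beta$ does not qualify, and the alternative implies that it does. So it suffices to decide correctly whether $\beta\ge\tau$, when $\tau$ exists. Outside a further event of probability $L\varepsilon$, no digit is misread. The decision is then right unless $\beta\ne\tau$ and the *first* position where they differ is erased. That position depends only on $F$ and the first half of the sample. The error probability is therefore at most $2L\varepsilon+1/50\le1/25$.

(b) Choose $\beta$ uniformly, then choose $F_j\sim\mu_{\beta_j}$ independently, and let $F=\bigotimes_jF_j$. Then $T(F)=S(\beta)$. Distinct values of $S$ are at least $2\cdot3^{-L}$ apart, so an error below $3^{-L}$ identifies $\beta$. The posterior factors over $j$. Hence the largest possible probability of identifying $\beta$ is at most $(1-\eta/2)^L\le e^{-1}$. $\square$

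The lower bounds of the Corollary now reduce to the construction of digits. Suppose that for all $\varepsilon>0$ and all integers $R\ge1$ there is a digit with $\eta\ge\frac12e^{-CR^p}$. Given a small $\Delta$, let $L$ be the largest integer with $3^{-L}>\sqrt\Delta$. Take $\varepsilon$ as in Lemma 3.2(a), and take $R=\lfloor c(\log L)^{1/p}\rfloor$, with $c$ small enough that $L\eta\ge2$. Then $N_{\rm test}(\Delta)\le2n$ and $N_{\rm est}(\sqrt\Delta)>Rn$, so that
$$N_{\rm est}(\sqrt\Delta)\ge c'\big(\log\log(1/\Delta)\big)^{1/p}N_{\rm test}(\Delta).\tag{3.2}$$
We shall obtain $p=1$ on a convex class and $p=2$ on the class of all distributions.

### 3.2. Hiding a Bit in a Polynomial

Both digits use the following devices.

*Polynomials.* Given $K\ge1$, choose a prime $q$ with $200K\le q\le400K$. Let $\mathcal K$ be the set of polynomials $\kappa$ over $\mathbb Z_q$ of degree at most $K$ whose coefficient of degree $K$ is $0$ or $1$. Call that coefficient $b_\kappa$, and let $\Gamma_\kappa\subset\mathbb Z_q^2$ be the graph of $\kappa$. Two facts are immediate.

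- **(P1)** Distinct graphs share at most $K\le q/200$ points.
- **(P2)** If $\kappa$ is uniform subject to a given value of $b_\kappa$, its values at any $K$ distinct arguments are independent and uniform.

*Poisson samples.* Each digit uses $n=4n_0$ observations. By drawing three independent Poisson$(n_0)$ sample sizes, we extract independent Poisson processes $\Pi_1,\Pi_2,\Pi_3$ of intensity $\Lambda=n_0G$. The observations run out with probability at most $3/n_0$. In that case we report $\hat g=0$ and $\hat b=\,?$.

*Markers.* Some points of $\mathcal Y$ are *markers*, and each marker carries a label in $\mathbb Z_q^2$. Let $\omega$ be the measure on $\mathbb Z_q^2$ giving the $\Lambda$-mass of each label. A large integer $M$ sets the scale of $\omega$.

*Reading the bit.* From $\Pi_1$ and $\Pi_2$ we shall form a list of candidates in $\mathcal K$. A candidate $\kappa$ *passes* if at most $M/5$ markers of $\Pi_3$ have labels outside $\Gamma_\kappa$. Put $\hat b=b_\kappa$ for the first candidate that passes, and $\hat b=\,?$ if none does.

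Write $\langle x\rangle=\min\{1,\max\{0,x\}\}$. The following estimates are proved in Section 6.

**Lemma 3.3.** *(a) Let $\psi:[0,\infty)\to[0,1]$ be $10$-Lipschitz and constant on $[2,\infty)$. If $Y\ge0$ has mean $y$ and variance at most $\delta(1+y^2)$, then $P\{|\psi(Y)-\psi(y)|>\varepsilon\}\le1700\,\delta/\varepsilon^2$ for $0<\varepsilon\le1$.*

*(b) If $q\le M^2$, then $y=q\|\omega\|_2^2/M^2$ has a nonnegative unbiased estimate, based on $\Pi_1$, with variance at most $6(\sqrt q/M)(1+y^2)$.*

*(c) Suppose that some $\kappa^*$ satisfies*
$$\omega(\Gamma_{\kappa^*}^c)\le0.11M,\qquad \omega(\Gamma_\kappa^c)\ge0.3M\quad\text{for all }\kappa\ne\kappa^*.\tag{3.3}$$
*Then*
$$P\{\hat b=1-b_{\kappa^*}\}\le\frac{30}M\,E(\text{number of candidates}),$$
$$P\{\hat b=\,?\}\le P\{\kappa^*\text{ is not a candidate}\}+\frac{30}M+\frac3{n_0}.$$

### 3.3. A Convex Class

**Theorem 3.4.** *For every $\varepsilon\in(0,1)$ and integer $R\ge1$, there are an integer $n$ and a compact convex class on a finite set that carries an $(n,\varepsilon,R,e^{-80R})$-digit.*

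**Proof.** Put $n_0=M+10$, $K=Rn$, and $\mathcal Y=\mathbb Z_q^2\sqcup\mathcal K$. The markers are the points of $\mathbb Z_q^2$. Let $G_\kappa$ spread mass $M/n_0$ uniformly over $\Gamma_\kappa$ and put mass $10/n_0$ on the symbol $\kappa$. Let $\mathbf G$ be the set of mixtures $G=\sum w_\kappa G_\kappa$. The weights are continuous functions of $G$. By (P1),
$$y=\frac{q\|\omega\|_2^2}{M^2}=\sum_{\kappa,\kappa'}w_\kappa w_{\kappa'}\frac{|\Gamma_\kappa\cap\Gamma_{\kappa'}|}q\le\max_\kappa w_\kappa+\frac1{200}.$$

Put $g=\langle10y-9\rangle$, so that $g(G_\kappa)=1$. Since $\sqrt q/M\to0$ as $M\to\infty$, parts (a) and (b) of Lemma 3.3 give (D1) for large $M$.

If $g(G)>0$, a unique $\kappa^*$ has weight above $0.89$, and (P1) gives (3.3). Set $b(G)=b_{\kappa^*}$. Take as candidates the symbols that occur in $\Pi_2$. Their expected number is at most $10$, and $\kappa^*$ is missing with probability at most $e^{-8.9}$. Lemma 3.3(c) gives (D2) for large $M$.

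Let $\mu_i$ be uniform on the $G_\kappa$ with $b_\kappa=i$. A sample of size $Rn$ contains no symbol with probability $(1-10/n_0)^{4Rn_0}\ge e^{-80R}$. Given that event, (P2) shows that its law does not depend on $i$. This is (D3). $\square$

With (3.2), this proves part (b) of the Corollary.

## 4. Attainability Without Restrictions

### 4.1. The Main Construction

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ and integer $R\ge1$, there are arbitrarily large $n$ for which the class of all distributions on some finite set carries an $(n,\varepsilon,R,\frac12e^{-C_0R^2})$-digit. One may take $C_0=128\cdot10^6$.*

With (3.2), this proves part (a) of the Corollary. Taking $L=1$ in (3.1), it also shows that the exponent $r^2$ in (2.2) has the right order, even if $7\sqrt r$ is replaced by any other function of $r$.

The digit of Theorem 3.4 is of no use here. It relies on a symbol of mass of order $1/n$, and by Lemma 2.2 deleting such a symbol can change $T$ only by $O(\Delta)$. We shall instead reveal $\kappa$ through a coincidence between *two* observations. Such coincidences are absent from $Rn$ observations with probability about $e^{-CR^2}$. The difficulty is to arrange that *every* distribution with $g>0$ produces a coincidence pointing to the right polynomial, while a sample without coincidences can conceal the bit entirely.

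We choose large integers $B$, $M$, $\nu$, in that order, with $\nu$ a multiple of $1000$. Put
$$K=16RM,\qquad D=|\mathcal K|,\qquad s=\nu^2/10^6,\qquad n_0=D\nu+M,\qquad B_1=10^4B^2.$$
We require $B\ge10^6$, $M\ge30B_1$, $q\le M^2$, $\nu\ge\max\{24B_1,D\}$ and $s\ge16R\nu$. Section 4.4 imposes further lower bounds on the three parameters, in the same order.

### 4.2. The Sample Space

Begin with a set of *base points* of two kinds. The *markers* are the elements of $\mathbb Z_q^2$. The *bulk points* are the pairs $(\kappa,i)$ with $\kappa\in\mathcal K$ and $1\le i\le Ds$. We say that $(\kappa,i)$ has *colour* $\kappa$.

Call a set of base points *good* if, for some $\kappa$, all its markers lie on $\Gamma_\kappa$ and it has at most $s$ points of colour $\kappa$. Otherwise call it *bad*. Subsets of good sets are good, and every bad set has at least two elements.

Following Hodkinson and Otto (2003), let $\mathcal Y$ consist of all pairs $(a,\chi)$, where $a$ is a base point and $\chi$ assigns to every bad set $u\ni a$ a value
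$$\chi(u)\in\{1,\dots,|u|-1\}.$$
A point of $\mathcal Y$ inherits its kind, and its label or colour, from its base point. Say that $(a,\chi)$ and $(a',\chi')$ *conflict* if either

- $a=a'$, and this is a bulk point; or
- $a\ne a'$, and $\chi(u)=\chi'(u)$ for some bad set $u$ containing both.

In particular, two observations of the same bulk point conflict.

**Lemma 4.2.** *If points of $\mathcal Y$ have distinct base points and no two of them conflict, then their base points form a good set.*

**Proof.** If that set $u$ were bad, the points would carry $|u|$ different values $\chi(u)$ in a set of size $|u|-1$. $\square$

We can now define the prior $\mu_i$. Choose $\kappa$ uniformly subject to $b_\kappa=i$, and choose a uniformly random set $J$ of $s$ base points of colour $\kappa$. Let $A$ consist of $\Gamma_\kappa$, $J$, and all bulk points of the other colours. The set $A$ is good, so $|u\cap A|\le|u|-1$ for every bad $u$.

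Independently for each bad $u$, choose a uniformly random injection of $u\cap A$ into $\{1,\dots,|u|-1\}$. These injections select one point $(a,\chi_a)\in\mathcal Y$ above each $a\in A$. Let $G$ spread mass $M/n_0$ uniformly over the selected markers, and mass $\nu/n_0$ uniformly over the selected points of each colour. Then $\mu_i$ is the law of $G$.

In a sample from such a $G$, the only conflicts are repeated bulk points.

### 4.3. The Functional

Now let $G$ be an arbitrary distribution on $\mathcal Y$, and let $\Pi$ be a Poisson process of intensity $\Lambda=n_0G$. Let $Z=Z(\Pi)$ be the largest number of disjoint conflicting pairs of observations in $\Pi$. Define $g(G)$ as the minimum of the $D+3$ numbers
$$\Big\langle2-\frac{EZ}B\Big\rangle,\quad\Big\langle2-\frac{q\|\omega\|_2^2}{M^2}\Big\rangle,\quad\Big\langle\frac{2\|\omega\|_1}M-1\Big\rangle,\quad\Big\langle\frac{2\Lambda(\text{colour }\kappa)}\nu-1\Big\rangle\ \ (\kappa\in\mathcal K).\tag{4.1}$$
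This is continuous in $G$. If $g(G)>0$, then
$$EZ<2B,\qquad\|\omega\|_2^2<2M^2/q,\qquad\|\omega\|_1>M/2,\qquad\Lambda(\text{colour }\kappa)>\nu/2\ \text{ for all }\kappa.\tag{4.2}$$

Under either prior $g(G)=1$. For the first term of (4.1), note that $EZ$ is at most the expected number of repeated bulk pairs, which is
$$\frac12\Big(\frac{\nu^2}s+(D-1)\frac{\nu^2}{Ds}\Big)\le10^6\le B.$$
The other terms equal $1$ by construction.

An arbitrary $G$ may have rare points that conflict with almost everything. The next lemma lets the statistician discard them. For $V\subset\mathcal Y$, write
$$\mathcal C(V)=(\Lambda\times\Lambda)\{(x,x')\in V^2:\ x\text{ and }x'\text{ conflict}\}.$$

**Lemma 4.3.** *We have $\operatorname{Var}Z\le2EZ$. The random set $V(\Pi)=\{x:Z(\Pi+\delta_x)=Z(\Pi)\}$ satisfies*
$$E\,\Lambda\big(V(\Pi)^c\big)\le2EZ,\qquad E\,\mathcal C\big(V(\Pi)\big)\le4EZ^2.$$

Under (4.2) these two expectations are at most $4B$ and $32B^2$. By Markov's inequality, with probability at least $0.996$ the set $V=V(\Pi)$ satisfies
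$$\Lambda(V^c)\le B_1,\qquad\mathcal C(V)\le B_1.\tag{4.3}$$

The following lemma is the heart of the construction. It says that informative conflicts cannot be avoided.

**Lemma 4.4.** *Suppose that $g(G)>0$ and that $V$ satisfies (4.3). Then there is a $\kappa$ with $\omega(\Gamma_\kappa^c)\le M/10$ and the following property. With probability at least $0.994$, a Poisson process of intensity $\Lambda$ contains two conflicting observations in $V$, one of which has colour $\kappa$.*

Both lemmas are proved in Section 6.

Whenever $g(G)>0$, they show that some $\kappa^*$ has $\omega(\Gamma_{\kappa^*}^c)\le M/10$. By (4.2), $\omega(\Gamma_{\kappa^*})>0.4M$. For $\kappa\ne\kappa^*$, (P1), (4.2) and the Cauchy–Schwarz inequality give
$$\omega(\Gamma_\kappa\cap\Gamma_{\kappa^*})\le\sqrt K\,\|\omega\|_2\le M/10.$$
So (3.3) holds. In particular $\kappa^*$ is unique and does not depend on $V$. The gap in (3.3) also makes it locally constant on $\{g>0\}$. Define $b(G)=b_{\kappa^*}$.

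### 4.4. Reading the Digit

Each term of (4.1) is a function $\psi$, as in Lemma 3.3(a), of a quantity that has a nonnegative unbiased estimate from $\Pi_1$. The estimates are $Z(\Pi_1)/B$, the statistic of Lemma 3.3(b), the number of markers divided by $M$, and the number of observations of each colour divided by $\nu$. Lemma 3.3(a) applies to them with $\delta=2/B$, $6\sqrt q/M$, $1/M$ and $1/\nu$ respectively.

Define $\hat g$ by substituting these estimates. Then, for every $G$,
$$P_G\{|\hat g-g(G)|>\varepsilon\}\le\frac{1700}{\varepsilon^2}\Big(\frac2B+\frac{6\sqrt q+1}M+\frac D\nu\Big)+\frac3{n_0}.$$
We have $q\le6400RM$, and $D$ does not depend on $\nu$. Choosing $B$, then $M$, then $\nu$ large therefore gives (D1).

Declare $\kappa$ a candidate if $\Pi_2$ contains two conflicting observations in $V(\Pi_1)$, one of which has colour $\kappa$. Let $g(G)>0$. The expected number of candidates is at most $E\,\mathcal C(V(\Pi_1))\le32B^2$. By (4.3), Lemma 4.4 and the uniqueness of $\kappa^*$, that polynomial is a candidate with probability at least $0.99$. Lemma 3.3(c) now gives
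$$P_G\{\hat b=1-b(G)\}\le\frac{960B^2}M,\qquad P_G\{\hat b=\,?\}\le\frac1{100}+\frac{30}M+\frac3{n_0}.$$
For $M$ large relative to $B$, this is (D2).

### 4.5. Concealing the Digit

Draw $G$ from $\mu_i$, and then draw $Rn=4Rn_0$ observations from $G$. Condition on $\kappa$, $J$ and the observed base points. For each bad $u$, the values $\chi_a(u)$ at the distinct observed $a\in u$ form a uniformly random injection into $\{1,\dots,|u|-1\}$. These injections are independent over $u$. This conditional law does not involve $\kappa$, $J$ or $i$. It therefore suffices to bound the affinity of the two laws of the base points.

The *pattern* of a sample records which observations are markers, and the colours of the others. Its law is the same for all $\kappa$ and $J$. Call the pattern *regular* if it has at most $K=16RM$ markers and at most $8R\nu$ observations of each colour. The expected counts are $4RM$ and $4R\nu$. By the inequalities of Markov and Chebyshev, the pattern is regular with probability at least
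$$1-\frac14-\frac D{4R\nu}\ge\frac12.$$

Condition on $\kappa$ and on a regular pattern. The bulk points are then independent of the markers. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the probability that no bulk point is repeated is at least
$$\exp\Big\{-\frac{(8R\nu)^2}s-(D-1)\frac{(8R\nu)^2}{Ds}\Big\}\ge e^{-C_0R^2}.$$
Given that there is no repetition, the points of each colour form a uniformly random sequence of distinct points of that colour, independently across colours. For colour $\kappa$ this holds because $J$ is uniform.

Thus the conditional law of the bulk points dominates $e^{-C_0R^2}$ times a probability law that does not depend on $\kappa$. Now average over $\kappa$ with $b_\kappa=i$. There are at most $K$ markers, so by (P2) their law does not depend on $i$. Summing over regular patterns, the two mixtures dominate a common measure of mass at least $\frac12e^{-C_0R^2}$.

This is (D3). Since $\nu$ may be as large as we please, Theorem 4.1 is proved. $\square$

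## 5. A Single Functional

The examples above vary with $\Delta$, whereas [DL] fix $T$ and $\mathbf F$ and let $n$ grow. The testing bound fails in that setting too.

**Theorem 5.1.** *Let $\gamma:(0,\infty)\to(0,\infty)$ satisfy $\gamma(\delta)\to0$ as $\delta\to0$. Let $\mathbf F$ be the class of all densities on $[0,1]$. There are an $L_1$-continuous $T:\mathbf F\to[0,1]$ and sequences $n_k\to\infty$ and $\delta_k\to0$ such that*
$$\Delta_A(n_k,1/10)\le\delta_k,$$
*while every estimator based on $kn_k$ observations satisfies*
$$\sup_{\mathbf F}P_F\{|\hat T-T(F)|>\gamma(\delta_k)\}\ge1/2.$$

The function $\gamma$ may tend to zero as slowly as desired. By (2.1), changing the level $1/10$ costs only a constant factor in sample size. So no constant factors, in the error or in the sample size, make $\Delta_A(n,\alpha)$ attainable for this functional at any fixed $\alpha$.

**Proof.** We construct weights $w_k$, and functionals $T^{(k)}$ of the form (3.1) on all distributions on finite sets $\mathcal X_k$. Start with $w_1=1/2$.

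At step $k$, put $R=3k$ and choose $L_k\ge4e^{C_0R^2}$. Choose $\Delta_k\in(0,1]$ so small that $\delta_k=4w_k\Delta_k$ satisfies $\gamma(\delta_k)<w_k3^{-L_k}$. Put $w_{k+1}=w_k\Delta_k/2$. Build $T^{(k)}$ from $L_k$ copies of a digit given by Theorem 4.1, with $\varepsilon=\min\{\Delta_k/3,1/(100L_k)\}$.

Take the sample size $m_k\ge k$ of this digit so large that the plug-in estimate of $\sum_{i<k}w_iT^{(i)}$ from $m_k$ observations is within $w_k\Delta_k$ with probability at least $0.995$, under every distribution. This is possible because the earlier functionals are uniformly continuous on finite-dimensional simplices. Put $n_k=3m_k$.

Expand $X\in[0,1]$ in the mixed radix system with bases $|\mathcal X_1|,|\mathcal X_2|,\dots$. Let $F^{[k]}$ be the law of the $k$th place, regarded as an element of $\mathcal X_k$. Define
$$T(F)=\sum_kw_kT^{(k)}(F^{[k]}).$$
The series converges uniformly, so $T$ is continuous. Its values lie in $[0,1]$, and the terms after the $k$th sum to at most $w_k\Delta_k$.

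To test $T\le t$ against $T\ge t+\delta_k$, use $m_k$ observations to obtain an estimate $\hat e$ of the first $k-1$ terms. When $\hat e$ is within $w_k\Delta_k$, the two hypotheses imply respectively
$$w_kT^{(k)}\le t-\hat e+w_k\Delta_k\qquad\text{and}\qquad w_kT^{(k)}\ge t-\hat e+2w_k\Delta_k.$$
Apply Lemma 3.2(a) to the other $2m_k$ observations. Each error probability is at most $0.045$. Hence $\alpha_A(n_k,\delta_k)<1/10$, which gives the first assertion.

For the second, restrict attention to densities under which the places are independent and all but the $k$th are uniform. On these, $T$ is a constant plus $w_kT^{(k)}$, and only the $k$th place carries information. Since $kn_k=Rm_k$, Lemma 3.2(b) completes the proof. $\square$

## 6. Proofs

### Proof of Lemma 2.2

Let $\rho$ denote Hellinger affinity. Then $a=\arccos\rho$ is the angle between root densities in $L_2$. We use the inequality $\rho^2\le\pi(2-\pi)$ of Le Cam (1973), recorded as (3.7) in [DL].

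If $|T(F_0)-T(F_1)|\ge\Delta$, then $\pi(F_0^n,F_1^n)<1/10$, so $\rho(F_0,F_1)^{2n}<1/5$. If instead $a(F_0,F_1)\le n^{-1/2}$, then
$$\rho(F_0,F_1)^{2n}\ge\Big(1-\frac1{2n}\Big)^{2n}\ge\frac14.$$
So members of $\mathbf F$ at angle at most $n^{-1/2}$ have values of $T$ within $\Delta$ of each other.

The great-circle arc joining the root densities of $F$ and $G$ consists of root densities of distributions dominated by $F$. All of these belong to $\mathbf F$. Cutting the arc into $\lceil a\sqrt n\rceil$ equal pieces gives $|T(G)-T(F)|\le\Delta(1+a\sqrt n)$, where $a=a(F,G)$. Finally,
$$a^2\le-2\log\cos a=-2\log\rho(F,G)\le\mathrm{KL}(G\|F),$$
the last step by Jensen's inequality. $\square$

### Proof of Lemma 2.3

Work under $P=F^{2rn}(\cdot\mid\mathcal E)$. This law is exchangeable, and $\mathrm{KL}(P\|F^{2rn})=\ell$. For $0\le j<2rn$, let $Q_j$ be the conditional law of $X_{j+1}$ given $X_1,\dots,X_j$, and put $I_j=E\,\mathrm{KL}(Q_j\|F)$. The chain rule gives $\sum_jI_j=\ell$.

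By exchangeability, $Q_j=E(Q_{j+1}\mid X_1,\dots,X_j)$. Convexity of relative entropy then shows that $I_j$ is nondecreasing. Hence $I_{rn}\le\ell/(rn)$, and some $j\in\{0,n,\dots,(r-1)n\}$ satisfies
$$I_{j+n}-I_j\le\frac\ell{r^2n}.$$
Take $Q=Q_j$. Then $E\,\mathrm{KL}(Q\|F)\le\ell/(rn)$, and in particular $Q\ll F$ almost surely.

Let $P'$ be the conditional law of $(X_{j+1},\dots,X_{j+n})$ given $X_1,\dots,X_j$. All its one-dimensional marginals equal $Q$, so
$$\mathrm{KL}(P'\|F^n)=\mathrm{KL}(P'\|Q^n)+n\,\mathrm{KL}(Q\|F).$$
Taking expectations and applying the chain rule again,
$$E\,\mathrm{KL}(P'\|Q^n)=\sum_{i=0}^{n-1}(I_{j+i}-I_j)\le\ell/r^2.$$
Exchangeability gives $EP'=P_n$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality finish the proof. $\square$

### Proof of Lemma 3.3

(a) If $y\le4$, Chebyshev's inequality gives $P\{|Y-y|>\varepsilon/10\}\le1700\,\delta/\varepsilon^2$. If $y>4$, then $\psi(Y)\ne\psi(y)$ requires $Y<2<y/2$. This has probability at most $4\delta(1+y^2)/y^2\le5\delta$.

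(b) Let $N_a$ count the markers of $\Pi_1$ with label $a$, and put $Y=(q/M^2)\sum_aN_a(N_a-1)$. The terms $N_a(N_a-1)$ are independent, with mean $\omega_a^2$ and variance $2\omega_a^2+4\omega_a^3$. Since $\|\omega\|_3\le\|\omega\|_2$,
$$\operatorname{Var}Y\le\frac{2q}{M^2}\,y+\frac{4\sqrt q}M\,y^{3/2}\le\frac{6\sqrt q}M(1+y^2).$$

(c) The number of markers of $\Pi_3$ outside $\Gamma_\kappa$ is Poisson with mean $m=\omega(\Gamma_\kappa^c)$. If $m\le0.11M$, it exceeds $M/5$ with probability at most $0.11M/(0.09M)^2\le30/M$. If $m\ge0.3M$, it is at most $M/5$ with probability at most $m/(m/3)^2\le30/M$. The candidates are independent of $\Pi_3$, so a union bound gives both claims. $\square$

### Proof of Lemma 4.3

We use two standard facts about Poisson processes; see Last and Penrose (2017), Chapters 4 and 18. The Mecke formula states that, for $f\ge0$,
$$E\sum f(x_1,\dots,x_k,\Pi)=\int E\,f(x_1,\dots,x_k,\Pi+\delta_{x_1}+\dots+\delta_{x_k})\,d\Lambda^k,$$
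where the sum runs over ordered $k$-tuples of distinct observations. The Poincaré inequality states that, for square-integrable $Z$,
$$\operatorname{Var}Z\le E\int\big(Z(\Pi+\delta_x)-Z(\Pi)\big)^2d\Lambda(x).$$

Call an observation *essential* if deleting it lowers $Z$. An essential observation belongs to every largest family of disjoint conflicting pairs, so there are at most $2Z$ of them.

A point $x$ lies outside $V(\Pi)$ exactly when it is essential in $\Pi+\delta_x$. The Mecke formula with $k=1$ gives $E\,\Lambda(V(\Pi)^c)\le2EZ$. Adding an observation raises $Z$ by $0$ or $1$, so the Poincaré inequality gives
$$\operatorname{Var}Z\le E\,\Lambda(V(\Pi)^c)\le2EZ.$$

If $x,x'\in V(\Pi)$ conflict, then
$$Z(\Pi+\delta_x+\delta_{x'})\ge Z(\Pi)+1>Z(\Pi+\delta_x)=Z(\Pi+\delta_{x'}).$$
Both added observations are therefore essential in $\Pi+\delta_x+\delta_{x'}$. The Mecke formula with $k=2$ gives $E\,\mathcal C(V(\Pi))\le E(2Z)^2$. $\square$

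### Proof of Lemma 4.4

For $W\subset\mathcal Y$, let $d_W(x)$ be the $\Lambda$-mass of the points of $W$ that conflict with $x$. Put $W=\{x\in V:d_V(x)\le1\}$. By (4.3) and Markov's inequality, $\Lambda(W^c)\le2B_1$. Define
$$\theta_\kappa=\int_{W\cap\,\text{colour }\kappa}d_W\,d\Lambda.$$
Call $\kappa$ *loud* if $\theta_\kappa\ge1000$, and *quiet* otherwise. Since $\sum_\kappa\theta_\kappa\le\mathcal C(V)$, there are at most $B_1$ loud colours.

We first show that a loud colour is seen in a conflict. Let $f(x,x')$ indicate that $x$ and $x'$ lie in $W$, that they conflict, and that $x$ has colour $\kappa$. Let $Y$ be the sum of $f$ over ordered pairs of distinct observations. By the Mecke formula, $EY=\theta_\kappa$ and
$$\operatorname{Var}Y=\iint f(x,x')\big[f(x,x')+f(x',x)\big]\,d\Lambda^2+\int\Big(\int\big[f(x,x')+f(x',x)\big]\,d\Lambda(x')\Big)^2d\Lambda(x).$$
The first term is at most $2\theta_\kappa$. In the second, the inner integral is at most $2$, and its integral over $x$ is $2\theta_\kappa$. So $\operatorname{Var}Y\le6\theta_\kappa$. For a loud colour, $P\{Y=0\}\le6/\theta_\kappa\le0.006$.

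It remains to show that some loud $\kappa$ has $\omega(\Gamma_\kappa^c)\le M/10$. Suppose that none does. We shall contradict Lemma 4.2 by choosing markers that rule out every loud colour and bulk points that rule out every quiet one.

Go through the loud colours in turn. If all markers chosen so far have labels on $\Gamma_\kappa$, choose a marker in $W$ whose label is outside $\Gamma_\kappa$ and which conflicts with none of them. Such a marker exists. Those outside $\Gamma_\kappa$ have mass greater than $M/10\ge3B_1$. The requirement of lying in $W$ excludes mass at most $2B_1$, and each earlier choice excludes mass at most $1$. The chosen markers have distinct labels, and every loud $\kappa$ has one of them outside its graph.

For quiet $\kappa$, let $U_\kappa$ be the set of points of colour $\kappa$ in $W$ that satisfy $d_W(x)\le8000/\nu$ and conflict with no chosen marker. By (4.2) and Markov's inequality,
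$$\Lambda(U_\kappa)\ge\frac\nu2-2B_1-\frac\nu8-B_1\ge\frac\nu4.$$
For each quiet $\kappa$, draw $s+1$ points from $\Lambda$ normalized on $U_\kappa$, all independently. For any one draw, the probabilities of its conflicts with the other draws sum to at most
$$(s+1)\cdot\frac4\nu\cdot\frac{8000}\nu\le0.064<\frac18.$$

We apply the local lemma of Erdős and Lovász (1975) in the following standard form. Suppose that each of finitely many events is determined by two out of a family of independent variables. Suppose also that, for each variable, the probabilities of the events involving it sum to at most $1/8$. Then with positive probability none of the events occurs. (In the asymmetric local lemma, give each event weight twice its probability.)

Hence the draws can be chosen so that no two conflict. Being bulk points, they then have distinct base points.

Together with the chosen markers, they form a family with distinct base points and no conflicts. For every $\kappa\in\mathcal K$, this family contains either a marker outside $\Gamma_\kappa$ or $s+1$ points of colour $\kappa$. Its base points form a bad set, contrary to Lemma 4.2. $\square$
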